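\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=black,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\interior}{int}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Complexity of Outer Approximation for Multiple-Set Split
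Feasibility Problems and Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the cutter evaluations needed to find a point $x\in C_1\cap\ldots\cap C_m$ with $Ax\in Q_1\cap\ldots\cap Q_n$, where the sets are closed and convex and $A$ is a bounded linear operator between Hilbert spaces. We construct a deterministic outer approximation method whose cost is bounded by an explicit function of the singular values of $A$. For every $A$, it attains the accuracy $\eps$ with $O(\eps^{-2}+n\eps^{-1})$ evaluations of the cutters of the sets $Q_j$, in place of the usual $O(n\eps^{-2})$. If the singular values decay like $j^{-\gamma}$, then $O(\eps^{-2/(2\gamma+1)}+n\eps^{-1/(\gamma+1)})$ evaluations suffice, however difficult the sets $C_i$ are. Neither a closed range of $A$ nor regularity of the family of sets is required. We prove that the first term of our general bound is optimal for every $A$, and that the second one is optimal for every noncompact $A$. Under a linear error bound, the above rates carry over to strongly monotone variational inequalities on the solution set, and they are optimal there in the same cases.

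\smallskip
\noindent\textbf{Keywords:} Cutter, oracle complexity, outer approximation, singular values, split convex feasibility problem, variational inequality.

\smallskip
\noindent\textbf{AMS Subject Classification:} 47J20, 47J25, 65K15, 90C25, 90C60.
\end{abstract}

\section{Introduction}

Let $A\colon\HH_1\to\HH_2$ be a bounded linear operator between real Hilbert spaces. Given closed and convex sets $C_1,\ldots,C_m\subseteq\HH_1$ and $Q_1,\ldots,Q_n\subseteq\HH_2$, the \emph{multiple-set split convex feasibility problem} \cite{CEKB05} asks for a point of
\begin{equation}\label{eq:S}
S:=C\cap A^{-1}(Q),\qquad C:=\bigcap_{i=1}^m C_i,\qquad Q:=\bigcap_{j=1}^n Q_j.
\end{equation}
We assume that $S\neq\emptyset$, and we measure infeasibility by
\begin{equation}
\res(x):=\max\Big\{\max_i d(x,C_i),\ \max_j d(Ax,Q_j)\Big\}.
\end{equation}
If $F\colon\HH_1\to\HH_1$ is $L$-Lipschitz continuous and $\alpha$-strongly monotone, then the \emph{variational inequality} VI($F$, $S$) singles out the unique $x^*\in S$ such that
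\begin{equation}
\langle Fx^*,z-x^*\rangle\ge0\quad\text{for all } z\in S.
\end{equation}

Outer approximation methods, which go back to Fukushima \cite{Fuk86}, solve this problem without projecting onto $S$. In the form given to them by Gibali et al.\ \cite{GRZ17}, and apart from a relaxation parameter, they read
\begin{equation}\label{eq:OAM}
u_{k+1}:=P_{H_k}(u_k-\lambda_kFu_k),\qquad k=0,1,2,\ldots,
\end{equation}
where $H_k\supseteq S$ is a half-space. Cegielski et al.\ \cite{CGRZ20} adapted \eqref{eq:OAM} to the set \eqref{eq:S}. In their framework the constraints need only be known through \emph{cutters} $U_i$ and $V_j$ with $\fix U_i=C_i$ and $\fix V_j=Q_j$; see Definition \ref{def:cutter}. One evaluation of $V_j$ gives a half-space containing $Q_j$, and the extrapolated Landweber transform pulls it back to the half-space
\begin{equation}\label{eq:Land}
\{z\in\HH_1\colon\langle Au-V_j(Au),Az-V_j(Au)\rangle\le0\}\supseteq S;
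\end{equation}
see \cite[Lemma 2.13]{CGRZ20}. The following is a special case of \cite[Theorem 3.1 and Example 3.5]{CGRZ20}.

\begin{theorem}\label{th:old}
Suppose that the cutters are boundedly regular and are used in an almost cyclic order, that the range $\mathcal R(A)$ is closed, and that the families $\{A^{-1}(Q),C_1,\ldots,C_m\}$ and $\{\mathcal R(A),Q_1,\ldots,Q_n\}$ are boundedly regular. If $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then each of the three constructions of $H_k$ in \cite{CGRZ20} gives $\|u_k-x^*\|\to0$.
\end{theorem}

Theorem \ref{th:old} does not say how many cutter evaluations are needed, in which order the constraints should be examined, or which property of $A$ governs the cost. These are the questions we address.

Assume that the cutters are $\delta$-linearly regular and that a point within distance $R$ of $S$ is known. The standard way of achieving $\res(u)\le\eps$ is to search for a constraint violated by more than $\eps$, to project onto the corresponding half-space, and to repeat. Fej\'er monotonicity bounds the number of projections by $\max\{1,\|A\|^2\}R^2/(\delta\eps)^2$, and each search may take $m+n$ evaluations. Thus the number of sets multiplies $\eps^{-2}$, and $A$ enters only through its norm. The linear rates of \cite{CRZ20} require, in addition, a closed range.

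Our main contribution is a method whose cost is described by all the singular values $\sigma_1(A)\ge\sigma_2(A)\ge\ldots$, and in which the number of sets multiplies only a lower order term. For $r>0$ and $\theta\in\{\frac12,1\}$, put
\begin{equation}\label{eq:N}
N_\theta(A,r):=1+\sum_{j\colon\sigma_j(A)>rj^\theta}\Big(1+\ln\frac{\sigma_j(A)}{rj^\theta}\Big),
\qquad
M(A,n,r):=N_{1/2}(A,\delta r)+nN_1(A,r).
\end{equation}
In a single run, the method finds a point $u$ with $\res(u)\le\eps$ using
\begin{equation}\label{eq:cost}
O\big(M(A,n,\eps/R)\big)\text{ evaluations of the }V_j
\quad\text{and}\quad
O\big(M(\id,m,\eps/R)\big)\text{ evaluations of the }U_i,
\end{equation}
with absolute constants (Theorem \ref{th:main}). Neither group of constraints pays for the other. For fixed $A$, $R$ and $\delta$, the first bound is always $O(\eps^{-2}+n\eps^{-1})$, and it improves when the singular values decay. In particular, the compact operators of infinite rank, which Theorem \ref{th:old} excludes, are cheaper to handle than the operators of infinite rank which it admits. Theorem \ref{th:VI} extends the result to VI($F$, $S$), with a constant step size and $O(\ln(1/\eps))$ evaluations of $F$.

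Theorem \ref{th:lower} gives lower bounds for all deterministic methods in infinite-dimensional spaces. For fixed $\delta\le1/\sqrt2$ and $n\ge2$, the term $N_{1/2}$ in \eqref{eq:cost} is necessary for every $A$, and the term $nN_1$ is necessary for every noncompact $A$. Hence the complexity is of exact order $\eps^{-2}+n\eps^{-1}$ whenever $\mathcal R(A)$ is closed and infinite-dimensional. We do not know whether the term $nN_1$ is sharp for compact $A$ and large $n$, and we do not claim optimal dependence on $\delta$ or $L/\alpha$.

The method consists of two cutting plane procedures. The first one works in $\HH_1$ and chooses the test point. The second one works in a space of affine functions and chooses the constraint to be tested. A violated constraint gives a cut for the first procedure and a satisfied one gives a cut for the second, so every evaluation makes progress. The test points turn out to lie on a $\frac12$-H\"older path. This makes the second procedure faster than the first and explains the two exponents in \eqref{eq:N}.

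We now describe the closest earlier work. For one set in $\mathbb R^d$ and $A=\id$, the quantity $N_{1/2}$ reduces to the known complexity of the separation problem; see Nemirovsky and Yudin \cite{NY83} and, for bounds which are uniform in $d$ and $\eps$ and rest on a regularized determinant, Obozov and Gasnikov \cite{OG26}. Spectral decay is known to help conjugate gradients \cite[Chapter 7]{EHN96}, the second-order perceptron \cite{CCG05} and accelerated gradient methods \cite{LZXYF23}. It also reduces the number of matrix-vector products in games with an explicitly known nonlinear part \cite{KOS25}. The simultaneous use of inner and outer approximations is due to Dong et al.\ \cite{DJLPY22}, who minimize a sum of convex functions of $d_1,\ldots,d_n$ variables with $\tilde O(\sum_id_i\ln(1/\eps))$ subgradients. That bound is void in infinite dimension. Woodworth and Srebro \cite{WS16} proved a deterministic lower bound of order $n\eps^{-1}$ for sums of $n$ Lipschitz functions, and their corresponding upper bound uses exact proximal mappings. Asi et al.\ \cite{ACJJS21} minimize a maximum of $n$ Lipschitz functions with $\tilde O(\eps^{-2}+n\eps^{-2/3})$ evaluations. Their method is randomized and uses function values, which a cutter does not supply. To our knowledge, the deterministic bound $O(\eps^{-2}+n\eps^{-1})$ is new even for $A=\id$ and subgradient projections.

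Section \ref{sec:pre} collects the facts on cutters and singular values which we need and proves two geometric lemmata. Section \ref{sec:main} contains the method, its analysis and the lower bounds.

\section{Preliminaries}\label{sec:pre}

Let $\HH$ be a real Hilbert space with closed unit ball $\mathbb B$. By $\PP(\HH)$ we denote the set of all self-adjoint, positive and invertible operators $\Sigma$ on $\HH$ such that $\Sigma-\id$ has finite rank. For $\Sigma\in\PP(\HH)$, the determinant is well defined, and we put
\begin{equation}
\|p\|_\Sigma:=\langle\Sigma p,p\rangle^{1/2},\qquad
\psi(\Sigma):=\tr(\Sigma-\id)-\ln\det\Sigma\ge0.
\end{equation}
Note that $\|\cdot\|_\Sigma$ is the support function of the ellipsoid $\Sigma^{1/2}\mathbb B$, and that $\psi(\Sigma)\le-\ln\det\Sigma$ when $\Sigma\preceq\id$. We write $v\otimes v$ for the operator $p\mapsto\langle v,p\rangle v$.

\subsection{Cutters}

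\begin{definition}\label{def:cutter}
An operator $T\colon\HH\to\HH$ with $\fix T\ne\emptyset$ is a \emph{cutter} if $\langle w-Tw,z-Tw\rangle\le0$ for all $w\in\HH$ and $z\in\fix T$ or, equivalently, if
\begin{equation}\label{eq:cutter}
\langle w-Tw,z-w\rangle\le-\|w-Tw\|^2
\end{equation}
for all such $w$ and $z$. It is \emph{$\delta$-linearly regular}, where $\delta\in(0,1]$, if $\|w-Tw\|\ge\delta\,d(w,\fix T)$ for all $w\in\HH$.
\end{definition}

\begin{example}
A metric projection is a $1$-linearly regular cutter. Let $f$ be a continuous convex function with $\{f\le0\}\neq\emptyset$, and select $g(w)\in\partial f(w)$. The \emph{subgradient projection}, defined by $Tw:=w-f(w)g(w)/\|g(w)\|^2$ if $f(w)>0$ and by $Tw:=w$ otherwise, is a cutter with $\fix T=\{f\le0\}$; see \cite[Corollary 4.2.6]{Ceg12}.
\end{example}

\subsection{Singular Values}

Let $\sigma_j=\sigma_j(A)$ be the supremum of $\min\{\|Ax\|\colon x\in E,\ \|x\|=1\}$ over all $j$-dimensional subspaces $E\subseteq\HH_1$, with $\sigma_j:=0$ if $j>\dim\HH_1$. Put $\sigma_\infty:=\lim_j\sigma_j$. We use the following consequences of the max-min principle; see \cite[Chapter II]{GK69}. We have $\sigma_1=\|A\|$ and $\sigma_j(A^*)=\sigma_j(A)$. If $\tau\ge\sigma_{d+1}$, then the spectrum of $A^*A$ in $(\tau^2,\infty)$ consists of those $\sigma_j^2$, $j\le d$, which exceed $\tau^2$, and these are eigenvalues listed with their multiplicities. Finally, $\sigma_\infty>0$ if and only if $A$ is not compact, and then $\sigma_\infty^2$ lies in the essential spectrum of $AA^*$.

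\begin{lemma}\label{lem:N}
Let $\theta\in\{\frac12,1\}$ and $r>0$.
\begin{enumerate}[(i)]
\item The function $N_\theta(A,\cdot)$ is nonincreasing and $N_\theta(A,r/2)\le8N_\theta(A,r)$.
\item If $\nu\ge N_\theta(A,r)$, then there is $\Gamma\in\PP(\HH_1)$ with $\Gamma\preceq\id$, $\|A\Gamma^{1/2}\|\le r\nu^\theta$ and $-\ln\det\Gamma\le2\nu$.
\item If $\sigma_j\le bj^{-\gamma}$ for all $j$, where $\gamma\ge0$, then $N_\theta(A,r)\le1+(2+\gamma)(b/r)^{1/(\gamma+\theta)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in \eqref{eq:N} runs over $j=1,\ldots,d$ for some $d\ge0$. Thus $d+1\le N_\theta(A,r)$ and $\sigma_{d+1}\le r(d+1)^\theta$.

(i) Monotonicity is clear. For $j\ge4(d+1)$, we have $\sigma_j\le\frac r2j^\theta$. When $r$ is halved, each old term grows by $\ln2$ and each new term is at most $1+\ln2$. The total increase is therefore at most $7(d+1)$.

(ii) Let $\tau:=r\nu^\theta\ge\sigma_{d+1}$ and $\Gamma:=f(A^*A)$, where $f(t):=\tau^2/\max\{t,\tau^2\}$. Then $\Gamma\in\PP(\HH_1)$, $\Gamma\preceq\id$ and $\|A\Gamma^{1/2}\|\le\tau$. Since $\tau\ge rj^\theta$ for $j\le d$, we get $-\ln\det\Gamma=2\sum_{\sigma_j>\tau}\ln(\sigma_j/\tau)\le2N_\theta(A,r)$.

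(iii) With $t:=(b/r)^{1/(\gamma+\theta)}$, the sum in \eqref{eq:N} is at most $\int_0^t\big(1+(\gamma+\theta)\ln(t/y)\big)\,dy=(1+\gamma+\theta)t$.
\end{proof}

\subsection{An Inscribed Ellipsoid Barrier}

By a \emph{polyhedron} we mean the intersection of a finite, possibly empty, family of closed half-spaces.

\begin{definition}
For a polyhedron $\Omega\subseteq\HH$ and $s>0$, we define $B_{\Omega,s}\colon\HH\to[0,\infty]$ by
\begin{equation}\label{eq:B}
B_{\Omega,s}(z):=s^2\inf\{\psi(\Sigma)\colon\Sigma\in\PP(\HH),\ z+s\Sigma^{1/2}\mathbb B\subseteq\Omega\}.
\end{equation}
\end{definition}

The second part of the next lemma adapts to \eqref{eq:B} the argument behind the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh \cite{TKE88}.

\begin{lemma}\label{lem:B}
Let $\Omega'\subseteq\Omega$ be polyhedra, let $s>0$, and write $B:=B_{\Omega,s}$ and $B':=B_{\Omega',s}$.
\begin{enumerate}[(i)]
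\item The function $B$ is convex and lower semicontinuous, and $B\le B'$.
\item If $z_0\notin\interior\Omega'$, then for every $z_1\in\HH$,
\begin{equation}\label{eq:gain}
B\Big(\frac{z_0+z_1}2\Big)\le\frac{B(z_0)+B'(z_1)}2+\frac{\|z_1-z_0\|^2}4-\frac{s^2}{10}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
After rescaling, we may assume that $s=1$. Call $\Sigma$ \emph{admissible at $z$} if $z+\Sigma^{1/2}\mathbb B\subseteq\Omega$. This means that $\langle p,z\rangle+\|\Sigma^{1/2}p\|\le c$ for each inequality $\langle p,\cdot\rangle\le c$ defining $\Omega$.

(i) These constraints are jointly convex in $z$ and $Y:=\Sigma^{1/2}$, and $\psi(Y^2)=\tr(Y^2-\id)-2\ln\det Y$ is convex in $Y\in\PP(\HH)$. Hence $B$ is convex. Taking for $Y$ a small multiple of the identity on the span of the normals $p$, and the identity on its complement, we see that $B$ is locally bounded on $\interior\Omega$. It is therefore continuous there, and it is infinite elsewhere. If $z$ is at distance $t<1$ from the boundary of $\Omega$, then every admissible $\Sigma$ has an eigenvalue at most $t^2$. Thus $B(z)\to\infty$ as $t\to0$, and $B$ is lower semicontinuous. The inequality $B\le B'$ is obvious.

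(ii) We may assume that the right-hand side of \eqref{eq:gain} is finite. Let $\Sigma_0,\Sigma_1\in\PP(\HH)$ satisfy $z_0+\Sigma_0^{1/2}\mathbb B\subseteq\Omega$ and $z_1+\Sigma_1^{1/2}\mathbb B\subseteq\Omega'$. Put
\[
v:=z_1-z_0,\qquad Y:=\Sigma_1^{1/2},\qquad \Delta:=(Y^{-1}\Sigma_0Y^{-1})^{1/2},\qquad G:=Y\Delta Y.
\]
All three operators belong to $\PP(\HH)$. We have $(\det G)^2=\det\Sigma_0\det\Sigma_1$ and
\begin{equation}\label{eq:G}
\|p\|_G^2\le\|\Delta Yp\|\,\|Yp\|=\|p\|_{\Sigma_0}\|p\|_{\Sigma_1},\qquad p\in\HH.
\end{equation}
In particular, $G\preceq\frac12(\Sigma_0+\Sigma_1)$. Consider an inequality $\langle p,\cdot\rangle\le c$ defining $\Omega$, and let $t_i:=c-\langle p,z_i\rangle\ge\|p\|_{\Sigma_i}$. The slack at the midpoint is $(t_0+t_1)/2$, and
\[
\Big(\frac{t_0+t_1}2\Big)^2=t_0t_1+\frac{\langle p,v\rangle^2}4=\frac{t_0^2+2t_0t_1+t_1^2}4.
\]
By \eqref{eq:G}, both operators
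\[
\Sigma':=G+\tfrac14v\otimes v\qquad\text{and}\qquad
\Sigma'':=\tfrac14(\Sigma_0+2G+\Sigma_1)=\tfrac14Y(\id+\Delta)^2Y
\]
are therefore admissible at the midpoint. Both are bounded from above by $\frac12(\Sigma_0+\Sigma_1)+\frac14v\otimes v$.

Since $z_0\notin\interior\Omega'$, we have $\|Y^{-1}v\|\ge1$. If $\|\Delta\|\le2$, then $\langle G^{-1}v,v\rangle\ge\frac12$, and so $\det\Sigma'\ge\frac98\det G$. If $\|\Delta\|>2$, then $\det\Sigma''\ge\frac98\det G$, because $\det\Sigma''/\det G$ is the product of the numbers $(1+t)^2/(4t)\ge1$ over the eigenvalues $t$ of $\Delta$. In either case, there is an operator $\Sigma$ which is admissible at the midpoint and satisfies
\[
\psi(\Sigma)\le\tfrac12\big(\psi(\Sigma_0)+\psi(\Sigma_1)\big)+\tfrac14\|v\|^2-\ln\tfrac98.
\]
As $\ln\frac98>\frac1{10}$, it remains to take the infimum over $\Sigma_0$ and $\Sigma_1$.
\end{proof}

\subsection{H\"older Paths}

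The following lemma encloses the image of a $\frac12$-H\"older path in a small ellipsoid. It is related to the entropy estimates for convex hulls of sets with small covering numbers in \cite{BP90}.

\begin{lemma}\label{lem:path}
Let $D,\rho>0$ and $x_0,\ldots,x_k\in\HH_1$. Assume that there are numbers $\phi_0\le\ldots\le\phi_k\le\phi_0+3D^2$ such that
\begin{equation}\label{eq:holder}
\|x_l-x_{l'}\|^2\le|\phi_l-\phi_{l'}|,\qquad 0\le l,l'\le k.
\end{equation}
Then for every integer $\nu\ge N_1(A,\rho/(6D))$, there is $\Gamma\in\PP(\HH_2)$ with
\begin{equation}
\psi(\Gamma)\le4\nu\qquad\text{and}\qquad\|A(x_l-x_0)\|_\Gamma^2\le\tfrac12\nu\rho^2,\quad l=0,\ldots,k.
\end{equation}
\end{lemma}

\begin{proof}
Put $\tau:=\nu\rho/(6D)$ and $\omega:=\sqrt\nu\rho/3$. Lemma \ref{lem:N}(ii), applied to $A^*$, gives $\Gamma_0\in\PP(\HH_2)$ such that $\Gamma_0\preceq\id$, $-\ln\det\Gamma_0\le2\nu$ and the operator $\tilde A:=\Gamma_0^{1/2}A$ has norm at most $\tau$.

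Divide $[\phi_0,\phi_0+3D^2]$ into $\nu$ intervals of equal length. For each interval containing some $\phi_l$, select the first such $x_l$. Denote the selected points, in their order, by $y_0=x_0,y_1,\ldots,y_p$, where $p<\nu$. By \eqref{eq:holder}, we have $\sum_j\|y_j-y_{j-1}\|^2\le3D^2$, and each $x_l$ lies within distance $D\sqrt{3/\nu}$ of some $y_j$. Define
\[
b_j:=\tilde A(y_j-x_0),\qquad
\Gamma_1:=\Big(\id+\omega^{-2}\sum_{j=1}^pb_j\otimes b_j\Big)^{-1},\qquad
\Gamma:=\Gamma_0^{1/2}\Gamma_1\Gamma_0^{1/2}\preceq\id.
\]
Since $\Gamma_1^{-1}\succeq\omega^{-2}b_j\otimes b_j$, we have $\|b_j\|_{\Gamma_1}\le\omega$. Hence, for $x_l$ and $y_j$ as above,
\[
\|A(x_l-x_0)\|_\Gamma\le\|b_j\|_{\Gamma_1}+\|\tilde A(x_l-y_j)\|\le\omega+\tau D\sqrt{3/\nu}\le2\omega,
\]
and $4\omega^2\le\frac12\nu\rho^2$.

Let $G$ be the Gram matrix of $b_1,\ldots,b_p$. Let $Z$ be the $p\times p$ matrix with $1$ on the diagonal, $-1$ directly below it and $0$ elsewhere. Then $\det Z=1$ and $ZZ^{\top}\preceq4\id$. The matrix $G':=ZGZ^{\top}$ is the Gram matrix of the vectors $\tilde A(y_j-y_{j-1})$, so $\omega^{-2}\tr G'\le3D^2\tau^2/\omega^2=\frac34\nu$. Consequently,
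\[
\frac1{\det\Gamma_1}=\det(\id+\omega^{-2}G)=\det(ZZ^{\top}+\omega^{-2}G')\le\det(4\id+\omega^{-2}G')\le4^\nu e^{3\nu/16}\le e^{2\nu}.
\]
Thus $\psi(\Gamma)\le-\ln\det\Gamma_0-\ln\det\Gamma_1\le4\nu$.
\end{proof}

\section{Main Results}\label{sec:main}

Throughout this section, $U_i$ and $V_j$ are $\delta$-linearly regular cutters with $\fix U_i=C_i$ and $\fix V_j=Q_j$, and $S\neq\emptyset$. We index the two groups by disjoint sets $I$ and $J$, where $|I|=m$ and $|J|=n$, and we write
\[
(A_i,T_i,n_i):=(\id,U_i,m)\ \text{ for } i\in I,\qquad
(A_i,T_i,n_i):=(A,V_i,n)\ \text{ for } i\in J.
\]

Our basic algorithm computes an approximate projection of a point $a\in\HH_1$ onto $S$. Its input consists of $a$, a closed and convex set $X\supseteq S$, and numbers $D,\eta,\rho>0$ such that
\begin{equation}\label{eq:input}
d(a,S)^2-d(a,X)^2\le D^2\qquad\text{and}\qquad\eta\le D^2.
\end{equation}
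Its parameters are
\begin{equation}
s_I^2:=\frac{\eta}{2N_{1/2}(\id,\delta\rho/D)},\quad
s_J^2:=\frac{\eta}{2N_{1/2}(A,\delta\rho/D)},\quad
\nu_i:=\Big\lceil N_1\Big(A_i,\frac\rho{6D}\Big)\Big\rceil,\quad
\mu_i:=2D\|A_i\|+\rho.
\end{equation}

The algorithm stores two polyhedra $\Omega_I,\Omega_J\supseteq S$. For each $i\in I\cup J$, it also stores the finite set $W_i\subseteq\HH_1$ of those points at which the $i$-th constraint was found to be almost satisfied. Let $x_0:=P_Xa$, and let $\mathcal Y_i$ be the Hilbert space $\HH_1\times\mathbb R$ for $i\in I$ and $\HH_2\times\mathbb R$ for $i\in J$. With $\ell=(y,t)\in\mathcal Y_i$ we associate the affine function
\begin{equation}\label{eq:ell}
\ell(x):=\langle y,A_i(x-x_0)\rangle+t\mu_i,\qquad x\in\HH_1.
\end{equation}
The current set $W_i$ determines a polyhedron in $\mathcal Y_i$ and a convex function on $\mathcal Y_i$, namely,
\begin{equation}
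\mathcal K_i:=\{\ell\in\mathcal Y_i\colon\ell(w)\le0\text{ for all }w\in W_i\},\qquad
\Psi_i(\ell):=\|\ell\|^2+B_{\mathcal K_i,1/\sqrt{\nu_i}}(\ell).
\end{equation}

\begin{algorithm}\label{alg}
Start with $\Omega_I:=\Omega_J:=\HH_1$ and $W_i:=\emptyset$ for all $i$. For $k=0,1,2,\ldots$, proceed as follows.
\begin{enumerate}[(a)]
\item \emph{Test point.} Let $x_k$ be the minimizer over $X$ of
\begin{equation}\label{eq:Phi}
\Phi_k(x):=\|x-a\|^2+B_{\Omega_I,s_I}(x)+B_{\Omega_J,s_J}(x).
\end{equation}
\item \emph{Stopping rule.} If all the sets $W_i$ are nonempty and some $u\in\conv\{x_0,\ldots,x_k\}$ satisfies
\begin{equation}\label{eq:stop}
d\big(A_iu,\conv A_i(W_i)\big)\le2\rho\quad\text{for all }i\in I\cup J,
\end{equation}
then return $u$.
\item \emph{Control.} If some $W_i$ is empty, let $i_k$ be such an index. Otherwise, find $\pi_i\in\mathbb R$ and $\ell_i\in\mathcal Y_i$, $i\in I\cup J$, which solve the problem
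\begin{equation}\label{eq:dual}
\text{minimize }\sum_i\pi_i\Psi_i(\ell_i)\quad\text{subject to}\quad
\pi_i\ge\frac1{n_i},\quad\sum_i\pi_i\le4,\quad\sum_i\pi_i\ell_i(x_l)\ge0\ \ (0\le l\le k),
\end{equation}
and choose $i_k$ with $\ell_{i_k}(x_k)\ge0$.
\item \emph{Evaluation.} With $i:=i_k$, compute $g_k:=A_ix_k-T_i(A_ix_k)$. If $\|g_k\|\le\delta\rho$, add $x_k$ to $W_i$; we call this a \emph{pass}. Otherwise, intersect $\Omega_I$ (if $i\in I$) or $\Omega_J$ (if $i\in J$) with
\begin{equation}\label{eq:cut}
\{x\in\HH_1\colon\langle A_i^*g_k,x-x_k\rangle\le0\};
\end{equation}
we call this a \emph{cut}.
\end{enumerate}
\end{algorithm}

For $i\in J$, the set \eqref{eq:cut} is the half-space \eqref{eq:Land}, translated so that its boundary contains $x_k$.

\begin{theorem}\label{th:main}
Under assumption \eqref{eq:input}, Algorithm \ref{alg} is well defined and returns a point $u$ such that
\begin{equation}\label{eq:output}
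\res(u)\le3\rho,\qquad\|u-P_Sa\|^2\le D^2+2\eta,\qquad\langle u-a,u-z\rangle\le\eta\ \text{ for all }z\in S.
\end{equation}
The total number of evaluations of $V_1,\ldots,V_n$ is at most
\begin{equation}\label{eq:count}
30\,\frac{D^2}\eta\,N_{1/2}\Big(A,\frac{\delta\rho}D\Big)+182\,n\Big\lceil N_1\Big(A,\frac\rho{6D}\Big)\Big\rceil,
\end{equation}
and that of $U_1,\ldots,U_m$ obeys the same bound with $(\id,m)$ in place of $(A,n)$.

In particular, let $R,\eps>0$ and $d(a,S)\le R$. Then the choice $X=\HH_1$, $D=R$, $\eta=R^2$, $\rho=\eps/3$ gives $\res(u)\le\eps$ after at most $c_1M(A,n,\eps/R)$ evaluations of the $V_j$ and $c_1M(\id,m,\eps/R)$ evaluations of the $U_i$, where $c_1$ is an absolute constant.
\end{theorem}

\begin{proof}
We bound the number of cuts in Steps 1 and 2, and the number of passes in Steps 3 and 4.

\textbf{Step 1.} We show that, at every stage,
\begin{equation}\label{eq:Bz}
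B_{\Omega_I,s_I}(z)\le\eta\quad\text{and}\quad B_{\Omega_J,s_J}(z)\le\eta\qquad\text{for all }z\in S.
\end{equation}
Suppose that iteration $k$ is a cut with $i_k\in J$, and let $z\in S$. By \eqref{eq:cutter},
\[
\langle A^*g_k,z-x_k\rangle\le-\|g_k\|^2<-\delta\rho\|g_k\|.
\]
Hence $A^*g_k\ne0$, and $z+\xi$ belongs to \eqref{eq:cut} whenever $\|A\xi\|\le\delta\rho$. Apply Lemma \ref{lem:N}(ii) with $\theta=\frac12$, $r=\delta\rho/D$ and $\nu=N_{1/2}(A,r)$. Since $s_J\sqrt\nu\le D$, the resulting operator satisfies $s_J\|A\Gamma^{1/2}\|\le\delta\rho$. Thus $z+s_J\Gamma^{1/2}\mathbb B\subseteq\Omega_J$ and $B_{\Omega_J,s_J}(z)\le2\nu s_J^2=\eta$. The same argument, with $\id$ in place of $A$, applies to $\Omega_I$.

By \eqref{eq:Bz} and Lemma \ref{lem:B}(i), the function $\Phi_k$ is lower semicontinuous, strongly convex and finite on $S\subseteq X$. Hence $x_k$ exists and is unique. With $\phi_k:=\Phi_k(x_k)$, strong convexity gives
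\begin{equation}\label{eq:pyth}
\phi_k+\|x-x_k\|^2\le\Phi_k(x),\qquad x\in X.
\end{equation}
For $l\ge k$, we have $\Phi_k\le\Phi_l$. Taking $x=x_l$ in \eqref{eq:pyth}, we see that the numbers $\phi_k$ are nondecreasing and that \eqref{eq:holder} holds. Taking $x=z\in S$, we obtain
\begin{equation}\label{eq:pythS}
\phi_k+\|x_k-z\|^2\le\|z-a\|^2+2\eta.
\end{equation}
Since $\phi_0=d(a,X)^2$, the choice $z=P_Sa$ and \eqref{eq:input} yield
\begin{equation}\label{eq:range}
\phi_k-\phi_0+\|x_k-P_Sa\|^2\le D^2+2\eta\le3D^2.
\end{equation}

\textbf{Step 2.} Suppose again that iteration $k$ is a cut with $i_k\in J$. Then $x_k$ is not an interior point of the new set $\Omega_J$. We evaluate $\Phi_k$ at the midpoint of $x_k$ and $x_{k+1}$, using the parallelogram identity for the first term of \eqref{eq:Phi}, convexity for the second and \eqref{eq:gain} for the third. The terms $\pm\frac14\|x_{k+1}-x_k\|^2$ cancel, and
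\[
\phi_k\le\Phi_k\Big(\frac{x_k+x_{k+1}}2\Big)\le\frac{\phi_k+\phi_{k+1}}2-\frac{s_J^2}{10}.
\]
Thus $\phi_{k+1}-\phi_k\ge s_J^2/5$. By \eqref{eq:range}, there are at most $15D^2/s_J^2$ cuts with $i_k\in J$. This is the first term of \eqref{eq:count}. The cuts with $i_k\in I$ are counted in the same way.

\textbf{Step 3.} Suppose that the algorithm reaches problem \eqref{eq:dual} in iteration $k$. We show that this problem has a solution and that its optimal value $\chi_k$ is at most $36$. For every $u\in\HH_1$, we have
\[
\max_id\big(A_iu,\conv A_i(W_i)\big)=\max_{\sum_i\|y_i\|\le1}\ \sum_i\Big(\langle y_i,A_iu\rangle-\max_{w\in W_i}\langle y_i,A_iw\rangle\Big).
\]
The algorithm has not stopped, so this quantity exceeds $2\rho$ on $\conv\{x_0,\ldots,x_k\}$. The sum is affine in $u$, and it is concave and continuous in $(y_i)$, which ranges over a weakly compact convex set. By the minimax theorem, there are vectors $y_i$ with $\sum_i\|y_i\|\le1$ such that the functions $h_i(x):=\langle y_i,A_ix\rangle-\max_{w\in W_i}\langle y_i,A_iw\rangle$ satisfy
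\[
\sum_ih_i(x_l)\ge2\rho,\qquad l=0,\ldots,k.
\]
Put $\pi_i:=1/n_i+2\|y_i\|$, and let $\ell_i=(2y_i/\pi_i,t_i)\in\mathcal Y_i$ represent the affine function $2h_i/\pi_i-\rho$. Since $\sum_i1/n_i=2$, we have $\sum_i\pi_i\le4$ and $\sum_i\pi_i\ell_i(x_l)\ge4\rho-4\rho=0$. Thus $(\pi_i,\ell_i)_i$ is feasible for \eqref{eq:dual}.

We now estimate $\Psi_i(\ell_i)$. The first component of $\ell_i$ has norm at most $1$. Moreover, $W_i\subseteq\{x_0,\ldots,x_k\}$, and $\|x_l-x_0\|\le2D$ by \eqref{eq:holder} and \eqref{eq:range}. Hence $|t_i|\mu_i=|\ell_i(x_0)|\le2D\|A_i\|+\rho=\mu_i$, and so $\|\ell_i\|^2\le2$.

By Step 1, Lemma \ref{lem:path} applies to $A_i$, $\nu_i$ and $x_0,\ldots,x_k$. Let $\Gamma$ be the operator it provides, and define $\hat\Gamma\in\PP(\mathcal Y_i)$ by $\hat\Gamma(y,t):=\big(\Gamma y,\,t\rho^2/(2\mu_i^2)\big)$. Then
\[
\big\|\big(A_i(w-x_0),\mu_i\big)\big\|_{\hat\Gamma}^2\le\tfrac12\nu_i\rho^2+\tfrac12\rho^2\le\nu_i\rho^2,\qquad w\in W_i.
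\]
As $\ell_i\le-\rho$ on $W_i$, it follows that $\ell_i+\nu_i^{-1/2}\hat\Gamma^{1/2}\mathbb B\subseteq\mathcal K_i$. With $r:=\rho/(6D)$, we have
\[
\frac{\mu_i}\rho=1+\frac{\|A_i\|}{3r}\le\frac43\max\Big\{1,\frac{\|A_i\|}r\Big\}.
\]
The constant term and the term $j=1$ of \eqref{eq:N} therefore show that $\ln(\mu_i/\rho)\le\nu_i$. Hence
\[
\psi(\hat\Gamma)\le4\nu_i+\ln2+2\ln(\mu_i/\rho)\le7\nu_i.
\]
Consequently, $\Psi_i(\ell_i)\le9$ and $\chi_k\le36$.

A minimizing sequence for \eqref{eq:dual} is bounded, because $1/n_i\le\pi_i\le4$ and $\Psi_i\ge\|\cdot\|^2$. Along a subsequence, the $\pi_i$ converge and the $\ell_i$ converge weakly. The limit is feasible, and it is optimal since each $\Psi_i$ is weakly lower semicontinuous. The constraint with $l=k$ guarantees that $\ell_i(x_k)\ge0$ for some $i$, so $i_k$ is well defined.

\textbf{Step 4.} Suppose that \eqref{eq:dual} is solved in both iterations $k$ and $k+1$, with solutions $(\pi_i,\ell_i)_i$ and $(\pi_i',\ell_i')_i$. Let $\Psi_i\le\Psi_i'$ be the corresponding functions. The family
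\[
\bar\pi_i:=\frac{\pi_i+\pi_i'}2,\qquad\bar\ell_i:=\frac{\pi_i\ell_i+\pi_i'\ell_i'}{\pi_i+\pi_i'}
\]
is feasible in iteration $k$ and, by convexity,
\begin{equation}\label{eq:mix}
2\bar\pi_i\Psi_i(\bar\ell_i)\le\pi_i\Psi_i(\ell_i)+\pi_i'\Psi_i'(\ell_i').
\end{equation}
Summing over $i$, we get $2\chi_k\le\chi_k+\chi_{k+1}$, that is, $\chi_k\le\chi_{k+1}$.

Assume now that iteration $k$ is a pass, and let $i:=i_k$. The new set $\mathcal K_i$ lies in the half-space $\{\ell\colon\ell(x_k)\le0\}$, whose normal is nonzero because $\mu_i>0$. Since $\ell_i(x_k)\ge0$, the point $\ell_i$ is not in the interior of this set. By \eqref{eq:gain} and the parallelogram identity,
\[
2\Psi_i\Big(\frac{\ell_i+\ell_i'}2\Big)\le\Psi_i(\ell_i)+\Psi_i'(\ell_i')-\frac1{5\nu_i}.
\]
The point $\bar\ell_i$ is the average of $(\ell_i+\ell_i')/2$, $\ell_i$ and $\ell_i'$ with the nonnegative weights $2/n_i$, $\pi_i-1/n_i$ and $\pi_i'-1/n_i$, whose sum is $2\bar\pi_i$. Hence, for this index, we may subtract $1/(5n_i\nu_i)$ from the right-hand side of \eqref{eq:mix}. It follows that
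\begin{equation}
\chi_{k+1}-\chi_k\ge\frac1{5n_i\nu_i}.
\end{equation}
Let $\nu$ be the common value of $\nu_i$, $i\in J$. Since $0\le\chi_k\le36$, at most $180n\nu$ passes of the kind just considered have $i_k\in J$. At most $n$ passes with $i_k\in J$ occur while some $W_i$ is empty, and at most one further pass immediately precedes the stop. This gives the second term of \eqref{eq:count}. The passes with $i_k\in I$ are counted in the same way.

\textbf{Step 5.} Every iteration which does not stop is a cut or a pass, so the algorithm terminates. By linear regularity, $d(A_iw,\fix T_i)\le\rho$ for all $w\in W_i$. The distance function is convex and $1$-Lipschitz, and therefore \eqref{eq:stop} implies $\res(u)\le3\rho$.

By \eqref{eq:pythS} and $\phi_l\ge\|x_l-a\|^2$, we have $\langle x_l-a,x_l-z\rangle\le\eta$ for all $l$ and all $z\in S$. By \eqref{eq:range}, we have $\|x_l-P_Sa\|^2\le D^2+2\eta$. Both left-hand sides are convex in $x_l$, so both inequalities pass to $u$. This proves \eqref{eq:output}. The last assertion of the theorem follows from \eqref{eq:count} and Lemma \ref{lem:N}(i).
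\end{proof}

\begin{remark}[Weaker regularity]
Linear regularity was used only in Step 5, and only at test points, which are bounded by \eqref{eq:range}. For the boundedly regular cutters of Theorem \ref{th:old}, the result therefore holds with a $\delta$ depending on $\rho$ and on the bounded set in question.

Suppose next that the $T_i$ are subgradient projections of $1$-Lipschitz convex functions $f_i$, and run the algorithm with $\delta=1$. A pass then implies $f_i(A_ix_k)\le\rho$, and Step 5 gives $\max_if_i(A_iu)\le3\rho$. In this case no regularity of any kind is needed.
\end{remark}

\begin{remark}[Auxiliary computations]
Suppose that $X$ is a half-space or the whole space, as it is in all our applications. The barriers depend on their arguments only through the slacks of the defining inequalities. Hence $x_k-a$ lies in the span of the normals, and the first component of $\ell_i$ lies in the span of the vectors $A_i(x_l-x_0)$. By Fischer's determinant inequality, the operator $\Sigma$ in \eqref{eq:B} may be taken to be the identity on the orthogonal complement of the normals. Moreover, \eqref{eq:dual} is convex in the variables $(\pi_i,\pi_i\ell_i)$. Thus (a)--(c) are convex programs whose size is polynomial in $k+m+n$, and each iteration applies $A$ and $A^*$ at most once. These programs are far more expensive than a projection onto one half-space. Our theorems count evaluations and make no claim about running time.
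\end{remark}

We turn to VI($F$, $S$). Given an accuracy $\eps>0$ and a radius $R>\eps$, let $\Lambda>0$ be such that
\begin{equation}\label{eq:E}
\langle Fx^*,x^*-x\rangle\le\Lambda\res(x)+\frac{\alpha\eps^2}{16}\qquad\text{whenever }\|x-x^*\|\le7R.
\end{equation}

\begin{remark}\label{rem:E}
Such a $\Lambda$ always exists. Otherwise, there would be a bounded sequence with $\res(z_k)\to0$ and $\langle Fx^*,x^*-z_k\rangle\ge\alpha\eps^2/16$. Any of its weak cluster points would lie in $S$ and contradict the definition of $x^*$.

In two standard situations, $\Lambda$ can be chosen independently of $\eps$. If the linear error bound $d(x,S)\le b\res(x)$ holds on the ball in \eqref{eq:E}, then every $\Lambda\ge b\|Fx^*\|$ works. If $Fx^*+\sum_iA_i^*y_i=0$ for some vectors $y_i$ normal to $\fix T_i$ at $A_ix^*$, then every $\Lambda\ge\sum_i\|y_i\|$ works. Neither condition requires $\mathcal R(A)$ to be closed.
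\end{remark}

Put $\kappa:=L/\alpha\ge1$, $\lambda:=\alpha/L^2$ and $R_t:=\big(1-\frac1{2\kappa^2}\big)^{t/2}R$. Start with $u_0\in\HH_1$ and $H_0:=\HH_1$. As long as $R_t>\eps$, let $u_{t+1}$ be the output of Algorithm \ref{alg} for the input
\begin{equation}\label{eq:outer1}
a_t:=u_t-\lambda Fu_t,\qquad X:=H_t,\qquad D_t:=5R_t,\qquad\eta_t:=\frac{R_t^2}{8\kappa^2},\qquad\rho_t:=\frac{\alpha R_t^2}{48\Lambda},
\end{equation}
and put
\begin{equation}\label{eq:outer2}
H_{t+1}:=\{z\in\HH_1\colon\langle u_{t+1}-a_t,u_{t+1}-z\rangle\le\eta_t\}.
\end{equation}

\begin{theorem}\label{th:VI}
Let $F$ be $L$-Lipschitz continuous and $\alpha$-strongly monotone. Assume that $R>\eps$, that $R\ge\max\{\|u_0-x^*\|,\|Fu_0\|/L\}$ and that \eqref{eq:E} holds. Then the method \eqref{eq:outer1}--\eqref{eq:outer2} is well defined, and its last iterate $u$ satisfies $\|u-x^*\|\le\eps$. It evaluates $F$ at most $\lceil4\kappa^2\ln(R/\eps)\rceil$ times. The total number of evaluations of the $V_j$ is at most
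\begin{equation}\label{eq:VIcount}
c_2\,\kappa^4\sum_{0\le p<\log_2(R/\eps)}M\Big(A,n,\frac{2^p\alpha\eps}\Lambda\Big),
\end{equation}
where $c_2$ is an absolute constant, and that of the $U_i$ obeys the same bound with $(\id,m)$ in place of $(A,n)$.
\end{theorem}

\begin{proof}
The operator $\id-\lambda F$ is Lipschitz continuous with constant $q:=\sqrt{1-\kappa^{-2}}$, and $x^*=P_Sa^*$, where $a^*:=x^*-\lambda Fx^*$. We prove by induction that
\begin{equation}\label{eq:ind}
\|u_t-x^*\|\le R_t,\qquad S\subseteq H_t,\qquad d(a_t,S)^2-d(a_t,H_t)^2\le25R_t^2.
\end{equation}
For $t=0$, this holds because $d(a_0,S)\le\|u_0-x^*\|+\lambda\|Fu_0\|\le2R$. Assume \eqref{eq:ind} for some $t$ with $R_t>\eps$. Then Theorem \ref{th:main} applies to the input \eqref{eq:outer1}, and $S\subseteq H_{t+1}$ by \eqref{eq:output}.

\textbf{Step 1.} Let $\xi:=u_{t+1}-x^*$. Since $\|P_Sa_t-x^*\|\le\|a_t-a^*\|\le qR_t$, the second estimate in \eqref{eq:output} gives $\|\xi\|\le7R_t$. Hence \eqref{eq:E} applies to $u_{t+1}$, and
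\[
-\lambda\langle Fx^*,\xi\rangle\le\lambda\Big(3\Lambda\rho_t+\frac{\alpha\eps^2}{16}\Big)\le\frac{\lambda\alpha R_t^2}8=\eta_t.
\]
Put $v:=u_{t+1}-a_t=\xi+\lambda Fx^*+(a^*-a_t)$. The third estimate in \eqref{eq:output}, with $z=x^*$, yields
\begin{equation}\label{eq:vxi}
\|\xi\|^2-qR_t\|\xi\|-\eta_t\le\langle v,\xi\rangle\le\eta_t.
\end{equation}
As $qR_t\|\xi\|\le\frac12(q^2R_t^2+\|\xi\|^2)$, we obtain $\|\xi\|^2\le q^2R_t^2+4\eta_t=R_{t+1}^2$.

\textbf{Step 2.} Let $z\in H_{t+1}$. By \eqref{eq:outer2} and \eqref{eq:vxi},
\[
\langle v,z-x^*\rangle\ge\langle v,\xi\rangle-\eta_t\ge-\tfrac14R_t^2-2\eta_t\ge-\tfrac12R_t^2.
\]
Moreover, $x^*-a_{t+1}=v+v'$, where $v':=a_t-a_{t+1}-\xi$ has norm at most $3R_t$. Therefore
\[
\|z-a_{t+1}\|^2-\|x^*-a_{t+1}\|^2=\|z-x^*\|^2+2\langle v+v',z-x^*\rangle\ge-R_t^2-\|v'\|^2\ge-10R_t^2\ge-20R_{t+1}^2.
\]
Since $x^*\in S$, this proves \eqref{eq:ind} for $t+1$.

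\textbf{Step 3.} We have $R_{t+1}\le e^{-1/(4\kappa^2)}R_t$. This gives the bound on the evaluations of $F$, and it shows that each interval $(2^p\eps,2^{p+1}\eps]$ contains at most $4\kappa^2$ of the numbers $R_t$. In addition, $D_t^2/\eta_t=200\kappa^2$ and $\rho_t/D_t=\alpha R_t/(240\Lambda)$. Summing \eqref{eq:count} over $t$ and using Lemma \ref{lem:N}(i), we arrive at \eqref{eq:VIcount}.
\end{proof}

We now consider arbitrary \emph{deterministic methods}. Such a method knows $A$, $F$ and all the numerical parameters, and it may perform any computation. It learns about the sets $Q_j$ only by evaluating the operators $V_j$ at points of $\HH_2$ of its choice. Each evaluation, and the output, may depend on all the earlier answers. Our constructions adapt the resisting oracles of Nemirovsky and Yudin \cite{NY83} and, in Step 4 below, of Woodworth and Srebro \cite{WS16}.

\begin{theorem}\label{th:lower}
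Let $\dim\HH_2=\infty$, $n\ge2$, $\delta\le1/\sqrt2$ and $C=\HH_1$, and fix $A$. Consider a deterministic method which evaluates the $V_j$ at most $N$ times in total.
\begin{enumerate}[(i)]
\item Suppose that it returns $u$ with $\res(u)\le\eps$ whenever $d(0,S)\le R$. Then, for an absolute constant $c_3>0$,
\begin{equation}\label{eq:low1}
N+1\ge c_3N_{1/2}\Big(A,\frac\eps R\Big)\qquad\text{and}\qquad
N\ge\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{R\sigma_\infty}{13\eps}\Big\rfloor.
\end{equation}
\item Let $F=\alpha\id$ and $R\ge7\eps$. Suppose that it returns $u$ with $\|u-x^*\|\le\eps$ whenever $\|x^*\|\le R$ and \eqref{eq:E} holds. Then
\begin{equation}\label{eq:low2}
N\ge\frac12\,\#\Big\{j\colon\sigma_j\ge\frac{12\alpha\eps}\Lambda\sqrt j\Big\}\qquad\text{and}\qquad
N\ge\Big\lfloor\frac n2\Big\rfloor\Big\lfloor\frac{\Lambda\sigma_\infty}{75\alpha\eps}\Big\rfloor.
\end{equation}
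\end{enumerate}
\end{theorem}

\begin{proof}
In each construction we answer the first $N$ queries so that they are consistent with an admissible problem, which is completed once the output $u$ is known. A repeated query receives its earlier answer. For $F=\alpha\id$, the solution $x^*$ is the point of least norm in $S$.

\textbf{Step 1.} Let $d\ge1$ and $\sigma_d>0$. For each $i\le d$, choose an $i$-dimensional subspace of $\HH_2$ on which $\|A^*y\|\ge\frac12\sigma_i\|y\|$. The singular value decomposition of $A^*$ on the sum of these subspaces gives orthonormal vectors $f_1,\ldots,f_d\in\HH_2$, orthonormal vectors $e_1,\ldots,e_d\in\HH_1$ and numbers $\tau_1\ge\ldots\ge\tau_d$ such that
\[
A^*f_i=\tau_ie_i\qquad\text{and}\qquad\tau_i\ge\tfrac12\sigma_i.
\]
Let $f_0$ be a unit vector orthogonal to all the $f_i$ and $Ae_i$, $1\le i\le d$. Write $w_i:=\langle w,f_i\rangle$ for $w\in\HH_2$. Given a convex, $1$-Lipschitz function $h$ of $w_1,\ldots,w_d$, put
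\[
Q_1:=\{w\colon h(w)\le w_0\},\qquad Q_2:=\ldots:=Q_n:=\{w\colon w_0=0\}.
\]
Let $V_1$ be a subgradient projection for $h(w)-w_0$, and let $V_2,\ldots,V_n$ be metric projections. The subgradients of $h(w)-w_0$ have norm at most $\sqrt2$, and $w+(h(w)-w_0)f_0\in Q_1$. Hence $V_1$ is $\frac1{\sqrt2}$-linearly regular, and
\begin{equation}\label{eq:h}
h(Ax)\le\sqrt2\,d(Ax,Q_1)+d(Ax,Q_2)\le3\res(x).
\end{equation}
To answer a query at $w$, it is enough to know $h(w)$ and one subgradient of $h$ at $w$.

\textbf{Step 2.} We prove the first inequality in \eqref{eq:low1}. Let $r:=256\eps/R$, and let $d$ be the number of indices with $\sigma_j>r\sqrt j$. By Lemma \ref{lem:N}(i), it suffices to show that $N_{1/2}(A,r)\le1+3N$. This is trivial for $d=0$, so let $d\ge1$. Put
\[
b_i:=\frac{R\tau_i}{\sqrt d},\qquad
p_i:=\Big\lfloor\log_8\frac{b_i}{2\eps}\Big\rfloor\ge1+\log_8\frac{\sigma_i}{r\sqrt d}\ge1.
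\]
Since $\sum_{i\le d}\ln(d/i)\le d$, we have $N_{1/2}(A,r)\le1+3\sum_ip_i$. Suppose, for a contradiction, that $N<\sum_ip_i$.

For each $i$, we choose intervals $\Theta_{i,0}\supset\ldots\supset\Theta_{i,p_i}$, where $\Theta_{i,0}:=[-b_i,b_i]$ and each interval is the leftmost or the rightmost quarter of its predecessor. We then use the function
\[
h(w):=\max\{2^{-l}d(w_i,\Theta_{i,l})\colon1\le i\le d,\ 1\le l\le p_i\}.
\]
If $\xi_i\in\Theta_{i,p_i}$, then $\sum_i\xi_ie_i/\tau_i$ belongs to $S$ and has norm at most $R$. Thus every choice of the intervals is admissible.

Let $w$ be a new query of $V_1$. Consider a coordinate $i$ whose intervals have been fixed up to a level $l<p_i$. Let $\beta_i:=2b_i4^{-l}$ be the length of $\Theta_{i,l}$, and let $t_i\ge\beta_i/2$ be the distance from $w_i$ to its farther endpoint. The quarter containing that endpoint would contribute to $h(w)$ the value
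\[
h_i:=2^{-l-1}\Big(t_i-\frac{\beta_i}4\Big)\ge\max\big\{2^{-l-2}t_i,\ 2b_i8^{-l-1}\big\}\ge4\eps.
\]
The other quarter would contribute at most $h_i$, and any interval of level $l+2$ or more would contribute at most $2^{-l-2}t_i\le h_i$. We pick a coordinate with the largest $h_i$ and fix its farther quarter as $\Theta_{i,l+1}$. Whatever the later choices are, the maximum defining $h(w)$ is now attained by a term which is already fixed. We answer with a subgradient of such a term.

Each query fixes at most one interval. As $N<\sum_ip_i$, we can treat $Au$ as one more query. Then $h(Au)\ge4\eps$, and \eqref{eq:h} gives $\res(u)>\eps$, a contradiction.

\textbf{Step 3.} We prove the first inequality in \eqref{eq:low2}. Let $d$ be the cardinality appearing there, and suppose that $N<d/2$. For signs $\varsigma_i\in\{-1,1\}$, use
\[
h(w):=\tau_d\max_{1\le i\le d}\Big(\frac{2\eps}{\sqrt d}-\frac{\varsigma_iw_i}{\tau_i}\Big).
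\]
Then $x^*=\frac{2\eps}{\sqrt d}\sum_i\varsigma_ie_i$ and $\|x^*\|=2\eps$. Condition \eqref{eq:E} holds because, by \eqref{eq:h},
\[
\langle Fx^*,x^*-x\rangle=\frac{2\alpha\eps}{\sqrt d}\sum_{i=1}^d\Big(\frac{2\eps}{\sqrt d}-\varsigma_i\langle x,e_i\rangle\Big)
\le\frac{2\alpha\eps\sqrt d}{\tau_d}\,h(Ax)\le\Lambda\res(x).
\]
At each new query of $V_1$, we fix the index and the sign which give the largest term among the indices not yet fixed. As in Step 2, this determines the answer. At the end, at least $d/2$ signs are still free, and we choose them so that $\varsigma_i\langle u,e_i\rangle\le0$. Then $\|u-x^*\|^2\ge2\eps^2$, a contradiction.

\textbf{Step 4.} We prove the second inequalities in \eqref{eq:low1} and \eqref{eq:low2}. Let $\sigma_\infty>0$, let $K\ge1$ be an integer with $N\le K\lfloor n/2\rfloor$, let $R'>0$, and put $\beta:=R'\sigma_\infty/(3\sqrt K)$. The spectral subspace $E$ of $AA^*$ for the interval $[\sigma_\infty^2/4,4\sigma_\infty^2]$ is infinite-dimensional.

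Divide the queries into consecutive rounds $l=1,\ldots,2K$ of $\lfloor n/2\rfloor$ queries each, the rounds being incomplete or empty once the method has stopped. The rounds $l>K$ are empty. At the end of round $l$, choose a unit vector $v_l\in E$ which is orthogonal to all the queries made so far, to $v_{l'}$ and $AA^*v_{l'}$ for $l'<l$, and also to $Au$ if $l>K$. Put
\[
\Delta_1(w):=\langle w,v_1\rangle-\beta,\qquad\Delta_l(w):=\langle w,v_l-v_{l-1}\rangle\quad(l\ge2).
\]
Let $\mathcal L_j$ be the set of rounds in which $V_j$ is not queried, and define
\[
Q_j:=\{w\colon\Delta_l(w)=0\text{ for all }l\in\mathcal L_j\},\qquad V_j:=P_{Q_j}.
\]
Suppose that $V_j$ is queried at $w$ in round $l$, so that $l\notin\mathcal L_j$. The equations with indices greater than $l$ involve only $v_l,\ldots,v_{2K}$, and $w$ satisfies them. Those with indices smaller than $l$ involve only $v_1,\ldots,v_{l-1}$. Hence $V_jw$ is the projection of $w$ onto the affine subspace defined by the latter equations, which are already known. The construction is therefore consistent.

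Each $l$ belongs to at least $n/2$ of the sets $\mathcal L_j$. In particular, $Q=\{w\colon\langle w,v_l\rangle=\beta\text{ for all }l\}$. Since $\sum_{l\in\mathcal L_j}\Delta_l(w)^2\le4d(w,Q_j)^2$, averaging over $j$ gives $\sum_l\Delta_l(Ax)^2\le8\res(x)^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:chain}
|\beta-\langle Ax,v_l\rangle|\le4\sqrt K\res(x),\qquad x\in\HH_1,\quad l=1,\ldots,2K.
\end{equation}
The vectors $A^*v_l$ are orthogonal, with norms in $[\sigma_\infty/2,2\sigma_\infty]$. Hence the point of least norm in $S$ is $x^*=\beta\sum_lA^*v_l/\|A^*v_l\|^2$, and $\|x^*\|\le R'$. By \eqref{eq:chain},
\[
\langle x^*,x^*-x\rangle=\sum_{l=1}^{2K}\frac{\beta\,(\beta-\langle Ax,v_l\rangle)}{\|A^*v_l\|^2}\le\frac{32KR'}{3\sigma_\infty}\res(x).
\]
As $\langle Au,v_l\rangle=0$ for $l>K$, we also have
\[
\res(u)\ge\frac\beta{4\sqrt K}=\frac{R'\sigma_\infty}{12K}
\qquad\text{and}\qquad
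\|u-x^*\|\ge\frac{\beta\sqrt K}{2\sigma_\infty}=\frac{R'}6.
\]
If the second inequality in \eqref{eq:low1} failed, then $R':=R$ and $K:=\lfloor R\sigma_\infty/(13\eps)\rfloor$ would give $\res(u)>\eps$. If the second inequality in \eqref{eq:low2} failed, then $R':=7\eps$ and $K:=\lfloor\Lambda\sigma_\infty/(75\alpha\eps)\rfloor$ would give a problem satisfying \eqref{eq:E} with $\|u-x^*\|>\eps$. This completes the proof.
\end{proof}

If $\dim\HH_1=\infty$ and $m\ge2$, then Theorem \ref{th:lower}, applied to the identity on $\HH_1$, also bounds the number of evaluations of the $U_i$ from below. We conclude by comparing the upper and the lower bounds.

\begin{example}
Let both spaces be infinite-dimensional, let $m,n\ge2$, and fix $A$, $R$, $L$, $\alpha$ and $\delta\le1/\sqrt2$. For VI($F$, $S$), let $\Lambda$ be independent of $\eps$, as in Remark \ref{rem:E}. The following orders refer to small $\eps$ and are uniform in $m$ and $n$. They follow from Theorems \ref{th:main}, \ref{th:VI} and \ref{th:lower}, and from Lemma \ref{lem:N}.
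\begin{enumerate}[(a)]
\item \emph{Noncompact operators.} This case includes every $A$ with a closed range of infinite dimension. For the feasibility problem and for VI($F$, $S$) alike, the optimal deterministic numbers of evaluations are of exact order
\[
\eps^{-2}+m\eps^{-1}\ \text{ for the }U_i\qquad\text{and}\qquad\eps^{-2}+n\eps^{-1}\ \text{ for the }V_j.
\]
Both orders are attained in the same run.

\item \emph{Polynomial decay.} If $\sigma_j$ is of exact order $j^{-\gamma}$ with $\gamma>0$, then both problems are solved with
\[
O\big(\eps^{-2/(2\gamma+1)}+n\eps^{-1/(\gamma+1)}\big)
\]
evaluations of the $V_j$, and the first term cannot be improved. For the integration operator on $L^2[0,1]$, where $\gamma=1$, the bound is $O(\eps^{-2/3}+n\eps^{-1/2})$. The cost of the $U_i$ is as in (a).

\item \emph{Arbitrary operators.} For every $A$, the optimal number of evaluations of the $V_j$ in the feasibility problem is, up to an additive constant, of exact order $N_{1/2}(A,\eps/R)$ as long as $nN_1(A,\eps/R)=O(N_{1/2}(A,\eps/R))$. Since $N_1\le N_{1/2}$, this covers every fixed $n$. The order is $\ln^2(1/\eps)$ when the singular values decay geometrically, and $d\ln(1/\eps)$ when $A$ has finite rank $d\ge1$. For such rapid decay, our bound \eqref{eq:VIcount} for VI($F$, $S$) contains one more factor $\ln(1/\eps)$, which we do not claim to be necessary.
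\end{enumerate}
\end{example}

\end{document}
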